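# Nearly Horizon-Free Sample Complexity of Simulated Annealing on Undirected Search Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many problem instances are needed to learn a good cooling schedule for simulated annealing? Must this number grow polynomially with the length $m$ of the run? For unrestricted search graphs it must: Blum, Dan and Seddighin proved a lower bound of $\tilde\Omega(m^{1/3})$ and an upper bound of $\tilde O(\sqrt m)$. We show that the answer changes on *undirected* search graphs, which include the standard local search neighborhoods. For lazy annealing on graphs with total degree at most $2^N$ and integer energies in $[0,H]$, we prove that $\tilde O(\min\{H,N\}\sqrt{H+N}/\varepsilon^2)$ instances suffice to learn an $\varepsilon$-optimal schedule. The run length enters only through logarithms, and no mixing assumption is made. For long runs, we prove that every learner needs this many instances, up to a factor polylogarithmic in $mHN/\varepsilon$.

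## 1 Introduction

The performance of simulated annealing [8] depends on its cooling schedule, which specifies one temperature for each of its $m$ steps. Data-driven algorithm design [6, 1] chooses such parameters from a sample of problem instances. The statistical cost of this choice is the number of instances after which a schedule that is good on the sample is also good on new instances.

Blum, Dan and Seddighin [2] introduced this problem for annealing. They showed that temperatures can be rounded to relative precision about $m^{-1/2}$, and deduced that $\tilde O(\sqrt m)$ instances suffice. They also asked whether polylogarithmically many instances could suffice, and ruled this out with a lower bound of $\tilde\Omega(m^{1/3})$. The bounds of Sharma [13] for learning-rate schedules are likewise polynomial in the number of iterations.

The negative answer in [2] places no restriction on the search graph. In the usual applications, every move can be undone, the instance has a given size, and $m$ is far larger than that size. The results of [2] leave open whether longer runs need polynomially more data in this setting.

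We settle this question for lazy annealing, which idles with probability $1/2$ at each step. In simplified form, our result is that on undirected graphs with total degree at most $2^N$ and energies in $\{0,\dots,H\}$, the sample complexity of long runs is

$$\tilde\Theta\left(\frac{\min\{H,N\}\sqrt{H+N}}{\varepsilon^2}\right).$$

The upper bound holds for every $m$. The lower bound holds from a polynomial run length up to one that is exponential in $\min\{H,N\}$. For satisfiability with $v$ variables and $O(v)$ clauses, the upper bound replaces $\tilde O(\sqrt m)$ by $\tilde O(v^{3/2})$.

The main step is a **sensitivity bound**: small relative changes to all $m$ temperatures have an effect that grows only polylogarithmically with $m$. Classical time-uniform perturbation bounds for Markov chains depend on the mixing rate [11], which can be exponentially poor here. Harel et al. [7] avoid mixing through the second law of thermodynamics, but they bound the generalization of the *state* of a time-homogeneous chain, which is a different question. We cut a run into random epochs, whose number is limited by the free energy available to the chain. We then use reversibility and analyticity to bound the effect of each epoch, however long it lasts.

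We also show that **undirectedness is necessary**. With the same size parameters, directed graphs can require exponentially more samples.

## 2 Preliminaries on learning cooling schedules

**Definition 2.1 (Undirected instance).** Let $H,N\ge1$ be integers. An *$(H,N)$-instance* $I$ consists of:

- a finite set $V$ with symmetric edge multiplicities $w:V\times V\to\{0,1,2,\dots\}$, whose degrees $d(x)=\sum_y w(x,y)$ are positive and satisfy $\sum_x d(x)\le 2^N$;
- an energy $U:V\to\{0,\dots,H\}$;
- a set $G\subseteq V$ of acceptable solutions, and an initial distribution on $V$.

Loops are allowed, and the graph need not be connected. A *cooling schedule* is a sequence of inverse temperatures $0\le\beta_0\le\dots\le\beta_{m-1}\le\infty$.

> **Algorithm 1: Lazy simulated annealing**
>
> Draw $X_0$ from the initial distribution. For $t=0,\dots,m-1$:
> 1. With probability $1/2$, set $y=X_t$. Otherwise draw $y$ with probability $w(X_t,y)/d(X_t)$.
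> 2. If $U(y)\le U(X_t)$, accept $y$. Otherwise accept it with probability $e^{-\beta_t(U(y)-U(X_t))}$.
> 3. Set $X_{t+1}=y$ if $y$ is accepted, and $X_{t+1}=X_t$ if not.

On the Boolean cube, step 1 assigns a fresh random value to a random variable.

**Definition 2.2 (Score and sample complexity [2]).** The *score* $F_I(\beta)$ is the probability that $X_t\in G$ for some $t\le m$. For a distribution $\mathcal D$ over instances, a schedule is *$\varepsilon$-optimal* if its expected score is within $\varepsilon$ of the supremum over all schedules. The *sample complexity* is the least $n$ for which some learner, given $n$ independent instances from any $\mathcal D$, outputs an $\varepsilon$-optimal schedule with probability at least $2/3$.

We fix $\varepsilon\in(0,1]$ and write

$$\Lambda=\min\{H,N\}\sqrt{H+N},\qquad M=\frac{100\,mHN}{\varepsilon},\qquad L=\ln M,\qquad R=30L\min\{H,N\}.$$

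The letters $C$ and $c$ denote positive universal constants, and tildes hide powers of $L$. Appendix B states the standard results that we use.

## 3 Sensitivity analysis of simulated annealing

We first remove extreme values. The *capped chain* clips each $\beta_t$ to $[1/M,L]$, makes the states of $G$ absorbing, and moves from $x\notin G$ to $y\ne x$ with probability

$$P_t(x,y)=\frac{w(x,y)}{2d(x)}\exp\Big(-\min\big\{\beta_t(U(y)-U(x))_+,\,R\big\}\Big).\tag{1}$$

Let $\tilde F_I(\beta)$ be its probability of being in $G$ at time $m$. Since energies are integers, clipping changes each acceptance probability by at most $H/M$. The cap changes it by at most $e^{-R}\le1/M$. Coupling the chains step by step gives

$$|F_I(\beta)-\tilde F_I(\beta)|\le 2mH/M\le\varepsilon/50.\tag{2}$$

In this section, $X_t$ is the capped chain and schedules take values in $[1/M,L]$. We have two objectives.

1. Divide a run into epochs whose expected number depends on $m$ only through $L$.
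2. Bound the effect of a change of temperatures on one epoch.

### 3.1 Free-energy epochs

Fix an instance and a schedule. Define the occupation measure, with a small floor added, by

$$\rho(x)=\frac{d(x)}{\sum_y d(y)}+\sum_{t=0}^{m-1}\Pr[X_t=x].$$

Its total mass is $m+1$, and $-N\le\ln(\rho(x)/d(x))\le L$. For an inverse temperature $b$, define the Gibbs weight and the *level* of $x$ by

$$\pi_b(x)=d(x)e^{-bU(x)},\qquad \ell_b(x)=\ln\frac{\rho(x)}{\pi_b(x)}=bU(x)+\ln\frac{\rho(x)}{d(x)}.\tag{3}$$

The level plays the role of a free energy: it falls when the chain loses energy, and also when the chain spreads over more states.

For $b=M^{-1}(1+1/R)^j$ with $j=0,1,\dots$, the *window with base $b$* is the set of times $t$ with $b\le\beta_t<b(1+1/R)$. By monotonicity, each window is an interval of times. There are $O(RL)$ nonempty windows.

**Definition 3.1 (Epochs).** The first epoch starts at time $0$, unless $X_0\in G$. Suppose an epoch starts at time $s$, in the window with base $b$. Let $s_+$ be the first time after that window, and let $i=\lfloor\ell_b(X_s)\rfloor$. The *domain* of the epoch is

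$$\Omega=\{y\notin G:\ i-5L\le\ell_b(y)<i+1+5L\}.$$

The epoch ends at the first time $\tau>s$ at which $X_\tau\notin\Omega$ or $\tau=s_+$. The next epoch starts at $\tau$, unless $\tau=m$ or $X_\tau\in G$.

The pair $(s,i)$ determines $b$, $s_+$ and $\Omega$. Let $\nu_{s,i}(x)$ be the probability that an epoch with this pair occurs and starts at $x$.

**Lemma 1 (Epochs are narrow and start warm).** *For $x,y\in\Omega$ and $t$ in the window, $\beta_t|U(x)-U(y)|<R$. Moreover, $\nu_{s,i}\le M^6\,\pi_b/\pi_b(\Omega)$.*

The initial distribution may be exponentially far from equilibrium on $V$. Lemma 1 says that every epoch nevertheless starts within a polynomial factor of equilibrium on its own domain. Reversibility also makes it unlikely that an epoch ends above its domain, which limits the number of epochs.

**Lemma 2 (Number of epochs).** *The expected number of epochs is at most $CL^2(H+N)$.*

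### 3.2 Sensitivity of one epoch

Fix $(s,i)$. We study two kinds of perturbation, both of which may vary arbitrarily with time.

**Definition 3.2 (Vertex and edge perturbations).** Let $a_t(x,y)\in[-1,1]$ for $x\in\Omega$, $y\ne x$ and $s\le t<s_+$. For $z\in\mathbb C$, set

$$P_t^z(x,y)=(1+za_t(x,y))P_t(x,y),$$

and choose $P_t^z(x,x)$ so that the row sums to one. We call $a$ a *vertex perturbation* if $a_t(x,y)$ does not depend on $y$. We call it an *edge perturbation* if $a_t(x,y)=a_t(y,x)$ for all $x,y\in\Omega$. Let $Q_t^z$ be the restriction of $P^z_t$ to $\Omega\times\Omega$.

By laziness, the rows of $P^z_t$ are probability distributions for real $z\in[-1,1]$. For complex $z$, products of these matrices could in principle grow exponentially. The next lemma excludes this. Its vertex case is a discrete version of the energy estimate for time-dependent symmetric forms [10, 3].

**Lemma 3 (Stability under complex perturbations).** *Let $\|\cdot\|$ be the norm of $L^2(\Omega,\pi_b)$. For a vertex or edge perturbation, $|z|\le1$, $s\le t_1\le s_+$ and $u:\Omega\to\mathbb C$,*

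$$\|Q^z_sQ^z_{s+1}\cdots Q^z_{t_1-1}u\|\le10m\|u\|.$$

Lemmas 1 and 3 lose polynomial factors. The following combination of the two-constants theorem [12] and Glaeser's inequality [4] turns those factors into logarithms.

**Lemma 4.** *Let $f$ be a polynomial with $0\le f\le1$ on $[-1,1]$ and $|f|\le e^D$ on the closed unit disc, where $D\ge1$. Then $|f'(0)|\le12D\sqrt{f(0)}$.*

For a measure $\nu$ on $\Omega$ of mass $|\nu|$, write $\mathbb E^z_\nu=\sum_x\nu(x)\,\mathbb E^z[\,\cdot\mid X_s=x]$, where the chain follows $P_t^z$ until time $\tau$. We drop the superscript when $z=0$.

**Lemma 5 (Sensitivity of one epoch).** *Let $0\le\nu\le\nu_{s,i}$ with $|\nu|\ge M^{-4}$, and let $Y\in[-1,1]$ be a function of $(\tau,X_\tau)$. For every vertex or edge perturbation,*

$$\left|\frac{d}{dz}\mathbb E^z_\nu[Y]\Big|_{z=0}\right|\le CL^{3/2}\sqrt{|\nu|\;\mathbb E_\nu[Y^2+M^{-2}]}.$$

### 3.3 Sample complexity guarantee

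Within an epoch, a relative change $\eta$ of the temperatures is, to first order, the sum of a vertex perturbation and an edge perturbation of size $O(\eta R)$. We apply Lemma 5 to the increments of the conditional probability of success. These are martingale increments, so the total effect grows as the square root of the number of epochs.

**Theorem 1 (Sensitivity to the schedule).** *For every $(H,N)$-instance and all schedules $\beta,\beta'$ with values in $[1/M,L]$,*

$$|\tilde F_I(\beta)-\tilde F_I(\beta')|\le CL^{7/2}\Lambda\,\max_t\left|\ln\frac{\beta'_t}{\beta_t}\right|.$$

By (2), every schedule can therefore be rounded to a fixed geometric grid of $\tilde O(\Lambda/\varepsilon)$ temperatures, while changing its score on every instance by at most $\varepsilon$. Counting rounded schedules as in [2], and chaining over the grid size, gives our upper bound.

**Theorem 2 (Upper bound).** *Let $\mathcal D$ be a distribution over $(H,N)$-instances, let $\delta\in(0,1)$, and let*

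$$n\ge\frac{C\big(L^{11/2}\Lambda+\ln(1/\delta)\big)}{\varepsilon^2}.$$

*With probability at least $1-\delta$ over independent $I_1,\dots,I_n\sim\mathcal D$, every cooling schedule satisfies*

$$\Big|\frac1n\sum_{j=1}^nF_{I_j}(\beta)-\mathbb E_{I\sim\mathcal D}F_I(\beta)\Big|\le\frac\varepsilon4.$$

*On this event, any schedule that maximizes the empirical score to within $\varepsilon/2$ is $\varepsilon$-optimal.*

## 4 Tightness analysis: a lower bound for every learner

The two factors in $\Lambda$ have different origins. The factor $\min\{H,N\}$ bounds how precisely one epoch can sense the temperature. The factor $\sqrt{H+N}$ comes from repeating this measurement until the free energy runs out. An instance can exploit both at once.

**Theorem 3 (Lower bound).** *Suppose that $\varepsilon\le1/100$, $m\ge\Lambda^3$ and $\min\{H,N\}\ge CL$. Then the sample complexity for $(H,N)$-instances is at least*

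$$\frac{c\,\Lambda}{L^{3/2}\varepsilon^2}.$$

As in [2], the hard instances act as thermometers. We encode one bit in each of $\tilde\Omega(\Lambda)$ blocks of a schedule, and group the blocks into phases. For each block we build a graph that reads its bit in three steps.

1. A *trigger* holds the walk until the temperature of the correct phase is reached.
2. A *delay* waits for the correct block within that phase.
3. A *meter* repeatedly tosses a coin whose bias changes at rate $\Omega(\min\{H,N\})$ with $\beta$.

The walk must pass through these parts in order. We enforce the order in an undirected graph by spending $O(L)$ units of entropy or energy at each stage.

In a directed graph, the order can be enforced at no cost. The construction then recovers the exponent of the lower bound in [2] on very small instances.

**Corollary 1 (Undirectedness is necessary).** *Let $\varepsilon\le1/100$, $H=1$, $N=\lceil2\log_2m\rceil+3$ and $m\ge CL$. The sample complexity for $(H,N)$-instances is $O(L^6/\varepsilon^2)$. If the symmetry of $w$ is dropped from Definition 2.1, it is $\Omega((m/L)^{1/3}/\varepsilon^2)$.*

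## 5 Sample complexity of arbitrarily long runs

For extremely long runs, the infinite-temperature walk finds every reachable solution and nothing needs to be learned. Together with Theorem 2, this gives a bound with no dependence on $m$.

**Corollary 2 (A bound for all run lengths).** *For every $m$, the sample complexity for $(H,N)$-instances is at most $C\Lambda\,(N+\ln(H/\varepsilon))^{11/2}/\varepsilon^2$.*

**Table 1.** Sample complexity at constant accuracy, with logarithmic factors omitted.

| | Search graphs | Upper bound | Lower bound |
|---|---|---|---|
| Blum, Dan and Seddighin [2] | Unrestricted | $\sqrt m$ | $m^{1/3}$ |
| This paper | Undirected, lazy | $\Lambda$ | $\Lambda$, in the range of Theorem 3 |

**Standard neighborhoods.** Single-variable moves on $v$ Boolean variables have $N=v+\lceil\log_2v\rceil$. At constant accuracy, Theorem 2 gives $\tilde O(v^{3/2})$ samples for formulas with $O(v)$ clauses, and $\tilde O(v^2)$ samples for unweighted maximum cut. For tours of $v$ cities with 2-opt moves and integer distances at most $W$, we have $N=O(v\log v)$ and $H\le vW$, so $\tilde O(v^{3/2}\sqrt W)$ samples suffice. These bounds improve on [2] once $m$ exceeds $\Lambda^2$ by a polylogarithmic factor. Theorem 3 concerns worst-case graphs, so these particular problems may admit smaller bounds.

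## 6 Conclusions

We have determined, up to logarithmic factors, how many instances are needed to tune a long run of lazy simulated annealing on undirected graphs. The answer is governed by the energy range and the logarithm of the graph size. The polynomial dependence on the run length, which is unavoidable for general graphs, disappears even when the chain does not mix.

**Future work.** Our bounds differ by a factor $L^7$, and the upper bound uses laziness. It remains open to close the logarithmic gap and to treat the non-lazy chain. Our results are statistical, and do not provide an efficient algorithm for maximizing the empirical score.

# Appendix

## A Table of notations

| Symbol | Meaning |
|---|---|
| $m,\ H,\ 2^N$ | Run length, energy range, bound on total degree |
| $\Lambda,\ M,\ L,\ R$ | Parameters defined in Section 2 |
| $F_I,\ \tilde F_I$ | Scores of the original and capped chains |
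| $\rho,\ \pi_b,\ \ell_b$ | Occupation measure, Gibbs weight, level |
| $s,\ \tau,\ \Omega$ | Start time, end time and domain of an epoch |
| $b,\ s_+$ | Base of its window, first time after that window |
| $P_t^z,\ Q_t^z$ | Perturbed kernel and its restriction to $\Omega$ |

## B Preliminaries

**Fact 1 (Chaining and bounded differences [15]).** Suppose a class of $[0,1]$-valued functions has covering numbers $\mathcal N(\gamma)$ in the supremum norm. With probability at least $1-\delta$ over $n$ independent samples, every empirical mean differs from its expectation by at most

$$\frac C{\sqrt n}\left(\int_0^1\sqrt{1+\ln\mathcal N(\gamma)}\,d\gamma+\sqrt{\ln(1/\delta)}\right).$$

**Fact 2 (Two-constants theorem on half-discs [12]).** If a polynomial satisfies $|f|\le1$ on $[-1,1]$ and $|f|\le e^D$ on the closed unit disc, with $D\ge0$, then for $|z|<1$,

$$\ln|f(z)|\le\frac{2D}{\pi}\left|\arg\frac{1+z}{1-z}\right|.$$

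**Fact 3 (Electrical networks [9, Chapter 9]).** Suppose a finite chain satisfies $\pi(x)P(x,y)=c(x,y)/2$ for $x\ne y$, with $c$ symmetric. Give each edge resistance $1/c(x,y)$. From any start, the expected number of visits to $x$ before hitting a set $Z$ is at most $2\pi(x)$ times the effective resistance between $x$ and $Z$. On a path, the probability of reaching one end first is the resistance from the start to the other end, divided by the total resistance.

## C Proofs for Section 3: Sensitivity analysis

### C.1 Proofs for Section 3.1: Free-energy epochs

**Proof of Lemma 1.** Levels in $\Omega$ differ by at most $10L+1$, and the last term in (3) has range at most $N+L$. Hence, for $x,y\in\Omega$,

$$b|U(x)-U(y)|\le11L+1+N\le13LN.$$

Since $\beta_t\le\min\{2b,L\}$, we get $\beta_t|U(x)-U(y)|\le\min\{26LN,LH\}<R$.

The measure $\nu_{s,i}$ is at most $\rho$ and is supported on levels below $i+1$. Every state of $\Omega$ has level at least $i-5L$. Thus

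$$\nu_{s,i}\le e^{i+1}\pi_b,\qquad \pi_b(\Omega)\le(m+1)e^{5L-i}.\tag{4}$$

The second claim follows because $e(m+1)\le M$. ∎

**Comparisons within a window.** Fix $(s,i)$ and put $U_0=\min_\Omega U$. For $t$ in the window and $x\in V$, define

$$\mu_t(x)=\pi_b(x)e^{-(\beta_t-b)(U(x)-U_0)},\qquad \alpha_t=\frac{R(\beta_t-b)}{b}\in[0,1].$$

The measure $\mu_t$ is proportional to $d(x)e^{-\beta_tU(x)}$. By Lemma 1, the cap in (1) is inactive between states of $\Omega$. So $\mu_t(x)P_t(x,y)$ is symmetric on $\Omega\times\Omega$.

Lemma 1 also gives $0\le U-U_0\le R/b$ on $\Omega$. For $t\le t'$ in the window, we therefore have on $\Omega$

$$e^{-\alpha_t}\pi_b\le\mu_t\le\pi_b,\qquad \mu_t\le e^{\alpha_{t'}-\alpha_t}\mu_{t'}.\tag{5}$$

For every $\Delta\ge0$, the function $\beta\mapsto\min\{\beta\Delta,R\}$ has slope at most $R/b$ on $[b,\infty)$. Hence, for $x\in\Omega$ and every $y\ne x$, including $y\notin\Omega$,

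$$P_t(x,y)\le e^{\alpha_{t'}-\alpha_t}P_{t'}(x,y).\tag{6}$$

**Proof of Lemma 2.** Say that an epoch *exits upward* if $\ell_b(X_\tau)\ge i+1+5L$. We first show that, with probability at least $1-1/m$, no epoch does so.

Call a move *capped* if its energy increase times $\beta_t$ exceeds $R$. The probability that the run contains a capped move is at most $me^{-R}$.

To treat the other moves, fix $(s,i)$. Let $\nu_t=\nu_{s,i}Q^0_s\cdots Q^0_{t-1}$ be the mass still in the epoch at a time $t$ of the window. By symmetry, $\mu_tQ_t^0\le\mu_t$ on $\Omega$. Induction using (4) and (5) gives

$$\nu_t\le e^{i+1+\alpha_t}\mu_t\le e^{i+2}\mu_t.$$

An uncapped move from $x$ to $y$ satisfies $\mu_t(x)P_t(x,y)\le\mu_t(y)w(x,y)/d(y)$. Summing over $x$, uncapped moves at time $t$ bring mass at most $e^{i+2}\mu_t(y)$ to any $y\notin\Omega$.

Suppose $\ell_b(y)\ge i+1+5L$. Then $y$ has a higher level than a minimizer of $U$ on $\Omega$, so

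$$b(U_0-U(y))\le\min\{N+L,HL\}\le R.$$

It follows that $\mu_t(y)\le e\,\pi_b(y)\le e^{-i}M^{-5}\rho(y)$. Summing over $y$, the mass that exits upward by an uncapped move at time $t$ is at most $e^2(m+1)M^{-5}$.

All levels lie in $[-N,HL+L]$, so $i$ takes at most $3HNL$ values. There are at most $m^2$ pairs $(s,t)$. The probability of any upward exit is thus at most

$$me^{-R}+3e^2HNL\,m^2(m+1)M^{-5}\le1/m.$$

Now consider a run with no upward exit, and follow its level at the starts and ends of epochs. Let $n_w=O(RL)$ be the number of nonempty windows.

- An epoch that is not the last of its window exits downward, and lowers the level by at least $5L$.
- Each of the at most $n_w$ other epochs raises the level by at most $5L+1$.
- A change of base from $b$ to $b'$ between epochs raises the level by at most $(b'-b)H$. These increases total at most $HL$.

Since levels lie in an interval of length $N+L+HL$, the number of epochs is at most

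$$n_w+\frac{N+L+2HL+(5L+1)n_w}{5L}\le CL^2(H+N).$$

Every run has at most $m$ epochs, so runs with an upward exit add at most one to the expectation. ∎

### C.2 Proofs for Section 3.2: Sensitivity of one epoch

**Proof of Lemma 3.** Let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ refer to $L^2(\Omega,\mu_t)$, and let $A_t=\mathrm{Id}-Q_t^0$. Extend functions by zero outside $\Omega$. Then

$$\langle A_tu,v\rangle_t=\sum_{\{x,y\}}\mu_t(x)P_t(x,y)\,(u(x)-u(y))\,\overline{(v(x)-v(y))}.\tag{7}$$

The sum is over unordered pairs of distinct states that meet $\Omega$, labeled so that $x\in\Omega$.

Write $\mathcal E_t(u)=\langle A_tu,u\rangle_t$. The operator $A_t$ is self-adjoint. Laziness and the inequality $|u(x)-u(y)|^2\le2|u(x)|^2+2|u(y)|^2$ give $0\le A_t\le\mathrm{Id}$. By (5) and (6),

$$\mathcal E_t\le e^{2(\alpha_{t'}-\alpha_t)}\mathcal E_{t'}\qquad\text{for }t\le t'\text{ in the window}.\tag{8}$$

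The case $t_1=s$ is trivial. Otherwise, set $u_{t_1}=u$ and $u_t=Q_t^zu_{t+1}$ for $s\le t<t_1$.

*Edge perturbations.* Here $Q_t^z=\mathrm{Id}-A_t-zA'_t$, where the form of $A_t'$ is (7) with each term multiplied by $a_t(x,y)$. For any $f$ and $g$, Cauchy–Schwarz gives

$$
\begin{aligned}
|\langle Q^z_tf,g\rangle_t|
&\le\sqrt{\|f\|_t^2-\mathcal E_t(f)}\,\sqrt{\|g\|_t^2-\mathcal E_t(g)}+\sqrt{\mathcal E_t(f)\,\mathcal E_t(g)}\\
&\le\|f\|_t\|g\|_t.
\end{aligned}
$$

So $\|u_t\|_t\le\|u_{t+1}\|_t$. By (5), the changes of norm between consecutive times cost a total factor of at most $e^{1/2}$. Converting to $\|\cdot\|$ costs another $e^{1/2}$. Hence $\|u_s\|\le e\|u\|$.

*Vertex perturbations.* Put $\kappa(x)=1+za_t(x)$ and $v=A_tu_{t+1}$, so that $u_t=u_{t+1}-\kappa v$. Using $A_t\le\mathrm{Id}$,

$$
\begin{aligned}
\mathcal E_t(u_t)
&=\mathcal E_t(u_{t+1})-2\operatorname{Re}\langle\kappa v,v\rangle_t+\mathcal E_t(\kappa v)\\
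&\le\mathcal E_t(u_{t+1})-\sum_{x\in\Omega}\mu_t(x)\big(1-|\kappa(x)-1|^2\big)|v(x)|^2\\
&\le\mathcal E_t(u_{t+1}).
\end{aligned}
$$

Alternating this inequality with (8) gives, for every $s\le t<t_1$,

$$\mathcal E_t(u_{t+1})\le e^2\mathcal E_{t_1-1}(u)\le e^2\|u\|^2.$$

Since $|\kappa|\le2$ and $A_t^2\le A_t$,

$$\|u_t-u_{t+1}\|\le2e^{1/2}\|A_tu_{t+1}\|_t\le2e^{1/2}\sqrt{\mathcal E_t(u_{t+1})}\le9\|u\|.$$

Summing over $t$ yields $\|u_s\|\le(1+9m)\|u\|\le10m\|u\|$. ∎

**Proof of Lemma 4.** For $|z|\le1/2$,

$$\left|\arg\frac{1+z}{1-z}\right|=\arctan\frac{2|\operatorname{Im}z|}{1-|z|^2}\le\frac83|\operatorname{Im}z|.$$

Fact 2 gives $|f(z)|\le e^{2D|\operatorname{Im}z|}$ on this disc. Cauchy's estimate on circles of radius $1/(4D)$ then gives $|f''|\le2e^{1/2}(4D)^2\le64D^2$ on $[-1/4,1/4]$. So, for $0<x\le1/4$,

$$0\le f(\pm x)\le f(0)\pm xf'(0)+32D^2x^2.$$

If $f(0)>0$, take $x=\sqrt{f(0)}/(4D)$. If $f(0)=0$, then $0$ is a local minimum and $f'(0)=0$. ∎

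**Proof of Lemma 5.** Let $\phi$ take values in $[0,1]$, and let $q(z)=\mathbb E^z_\nu[\phi(\tau,X_\tau)]$. Splitting according to the last step of the epoch expresses $q$ as the polynomial

$$q(z)=\sum_{t=s}^{s_+}\nu\,Q^z_s\cdots Q^z_{t-1}\,\psi_t^z.$$

Here $\psi_{s_+}^z(x)=\phi(s_+,x)$, and $\psi_t^z(x)=\sum_{y\notin\Omega}P_t^z(x,y)\phi(t+1,y)$ for $t<s_+$.

For $|z|\le1$, laziness gives $|\psi_t^z|\le1$, so $\|\psi_t^z\|^2\le\pi_b(\Omega)$. Lemma 1 gives $\|\nu/\pi_b\|^2\le M^6|\nu|/\pi_b(\Omega)$. By Cauchy–Schwarz and Lemma 3,

$$|q(z)|\le10m(m+1)M^3\sqrt{|\nu|}\le M^7|\nu|,$$

where the last step uses $|\nu|\ge M^{-4}$. On $[-1,1]$ we have $0\le q\le|\nu|$. Lemma 4, applied to $q/|\nu|$ with $D=7L$, gives

$$|q'(0)|\le84L\sqrt{|\nu|\,q(0)}.\tag{9}$$

Write $Y=\int_0^1(\mathbf 1\{Y>u\}-\mathbf 1\{Y<-u\})\,du$, and apply (9) to both indicators. With $p(u)=\mathbb E_\nu\mathbf 1\{|Y|>u\}$, the derivative in the lemma has absolute value at most $CL\sqrt{|\nu|}\int_0^1\sqrt{p(u)}\,du$. Finally,

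$$\left(\int_0^1\sqrt{p(u)}\,du\right)^2\le\int_0^1\frac{du}{u+1/M}\int_0^1\Big(u+\frac1M\Big)p(u)\,du\le2L\,\mathbb E_\nu[Y^2+M^{-2}].\qquad∎$$

### C.3 Proofs for Section 3.3: Sample complexity guarantee

**Proof of Theorem 1.** Let $\eta_t=\ln(\beta_t'/\beta_t)$ and $\eta=\max_t|\eta_t|$. For $\theta\in[0,1]$, the sequence $\beta_t^{1-\theta}(\beta'_t)^\theta$ is a schedule with values in $[1/M,L]$. Its transition probabilities are continuous in $\theta$, and smooth outside a finite set. It suffices to bound the derivative of its score at a smooth point.

Fix such a point. Denote the schedule there by $\beta$, and define the epochs for this schedule. For $x\notin G$ and $y\ne x$, the derivative of $P_t(x,y)$ in $\theta$ is $a_t(x,y)P_t(x,y)$, where

$$a_t(x,y)=-\eta_t\beta_t(U(y)-U(x))_+\,\mathbf 1\{\beta_t(U(y)-U(x))_+<R\}.$$

*Step 1: Decomposition over epochs.* Let

$$S_t=\sum_{r<t}\partial_\theta\ln P_r(X_r,X_{r+1}),\qquad Z_t=\Pr[X_m\in G\mid X_t].$$

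Both are martingales, and both are constant after absorption. The increments of $S$ have absolute value at most $\eta R$. For holding steps this follows from $P_t(x,x)\ge1/2$.

The likelihood-ratio formula [5] gives $\partial_\theta\tilde F_I=\mathbb E[Z_mS_m]$. Let $\tau_0<\tau_1<\cdots$ be the epoch boundaries, which are bounded stopping times. By orthogonality of martingale increments,

$$\partial_\theta\tilde F_I=\mathbb E\sum_k(Z_{\tau_{k+1}}-Z_{\tau_k})(S_{\tau_{k+1}}-S_{\tau_k}).$$

Put $v_k=\lfloor MZ_{\tau_k}\rfloor/M$ and $Y_k=Z_{\tau_{k+1}}-v_k$. The rounding error is known at time $\tau_k$, so it is uncorrelated with the next increment of $S$. Therefore

$$\partial_\theta\tilde F_I=\mathbb E\sum_kY_k(S_{\tau_{k+1}}-S_{\tau_k}),\tag{10}$$

and

$$\mathbb E\sum_k(Y_k^2+M^{-2})\le2\operatorname{Var}(Z_m)+3m/M^2\le1.\tag{11}$$

*Step 2: Grouping by type.* The *type* of an epoch is $(s,i,v)$, where $v$ is its rounded starting value. There are at most $m\cdot3HNL\cdot(M+1)\le M^3$ types.

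For each type, let $\nu$ be the restriction of $\nu_{s,i}$ to the starting states with value $v$. Let $Y=Z_\tau-v$, which is a function of $(\tau,X_\tau)$. The event that an epoch starts at time $s$ depends only on $X_0,\dots,X_s$. By the Markov property, (10) becomes

$$\partial_\theta\tilde F_I=\sum_{\text{types}}\mathbb E_\nu[Y(S_\tau-S_s)].\tag{12}$$

Types with $|\nu|<M^{-4}$ have total mass at most $1/M$. They contribute at most $m\eta R/M\le\eta R$ in absolute value.

*Step 3: The remaining types.* Each term of (12) is the derivative of $\mathbb E_\nu[Y]$ in the direction $a$, with $\nu$, $\Omega$ and the function $Y$ held fixed. It is linear in $a$. Split $a=a^{(1)}+a^{(2)}$, where

$$a^{(1)}_t(x,y)=\eta_t\beta_t(U(x)-U_0).$$

This does not depend on $y$, and Lemma 1 gives $|a^{(1)}|\le\eta R$. Hence $|a^{(2)}|\le2\eta R$. For $x,y\in\Omega$ the cap is inactive, so

$$a^{(2)}_t(x,y)=-\eta_t\beta_t\big(\max\{U(x),U(y)\}-U_0\big),$$

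which is symmetric. After rescaling, $a^{(1)}$ is a vertex perturbation and $a^{(2)}$ is an edge perturbation. Lemma 5 gives

$$|\mathbb E_\nu[Y(S_\tau-S_s)]|\le C\eta RL^{3/2}\sqrt{|\nu|\,\mathbb E_\nu[Y^2+M^{-2}]}.$$

The sum of $|\nu|$ over types is the expected number of epochs. The sum of $\mathbb E_\nu[Y^2+M^{-2}]$ is at most one, by (11). Cauchy–Schwarz and Lemma 2 now give

$$|\partial_\theta\tilde F_I|\le\eta R+C\eta RL^{3/2}\sqrt{L^2(H+N)}\le C\eta L^{7/2}\Lambda.$$

Integrating over $\theta$ proves the theorem. ∎

**Proof of Theorem 2.** Let $\Gamma=CL^{7/2}\Lambda\ge1$ be the Lipschitz constant in Theorem 1, and let $\gamma\in(0,1]$. The logarithms of clipped inverse temperatures lie in $[-L,\ln L]$. Round them down to the grid of spacing $\gamma/\Gamma$ that starts at $-L$. This preserves monotonicity, and changes $\tilde F_I$ by at most $\gamma$ for every $I$.

The grid has at most $1+2L\Gamma/\gamma$ points. A monotone sequence is determined by the number of times it uses each point. So the class $\{I\mapsto\tilde F_I(\beta)\}$ has

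$$\ln\mathcal N(\gamma)\le(1+2L\Gamma/\gamma)\ln(m+1)\le CL^{11/2}\Lambda/\gamma.$$

Since $\int_0^1\gamma^{-1/2}d\gamma=2$, Fact 1 bounds its uniform deviation by $\varepsilon/5$ for the stated $n$. By (2), replacing $\tilde F$ with $F$ adds at most $\varepsilon/25$. ∎

## D Proofs for Section 4: Tightness analysis

### D.1 Reading one bit of a schedule

Fix integers $h,k\ge1$. With $C_0$ the universal integer from (13) below, set

$$J=10^7k^2,\qquad T_0=50C_0h^2,\qquad T=8JT_0,\qquad p=1+\left\lfloor\frac h{2L+1}\right\rfloor.$$

For $i=1,\dots,p$, let $b_i=1+(i-1)(2L+1)/h$. These numbers lie in $[1,2]$.

**The schedules.** For $\sigma\in\{0,1\}^{p\times k}$, the schedule $\beta^\sigma$ has $p$ phases, each consisting of $k$ blocks of $T$ steps. In block $j$ of phase $i$, its value is

$$b_i+\frac{j-1+\sigma_{ij}}{hk}.$$

After the last phase its value is $\infty$. The schedule is nondecreasing. It lies in $[b_i,b_i+1/h]$ during phase $i$, and is at most $b_i-2L/h$ before that phase.

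**The staged graphs.** For each $(i,j)$ we build a graph from undirected *cells* arranged in stages. Cells are joined by *gates*, which are directed edges of weight one from a stage to the next. Both ends of every gate have energy zero. Degrees count outgoing weight.

Put $b=b_i$ and $w_r=\lceil e^{br}\rceil$. A *ramp* is a path with energies $0,1,\dots,h$, whose edge between energies $r-1$ and $r$ has weight $w_r$.

- **Trigger (stage $0$).** This is a ramp. The walk starts at its top, and a gate leaves from its bottom.
- **Delay (stages $1,\dots,J$).** Each stage is one vertex, with one outgoing gate and a loop of weight $(4j-3)T_0-1$.
- **Meter (stages $J+1,\dots,2J$).** Each stage performs one toss, and has one cell for each possible number of earlier heads. A cell has an entry vertex with a loop of weight two, from which two arms leave. The *tails* arm is a path of $h$ unit edges at energy zero. The *heads* arm goes up one ramp and down another. Each arm ends in a gate to the entry of the next cell, with the count updated.
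- **Terminals (stage $2J+1$).** There are two vertices $z_0,z_1$, each with a loop of weight $2J$ and no outgoing gate. The gates of the last toss lead to $z_0$ if the fraction of heads exceeds a threshold chosen below, and to $z_1$ otherwise.

Every vertex has loop weight at least its number of incoming gates.

**Lemma 6.** *Suppose $m\ge C(p+L)h^2k^3$. The graph for $(i,j)$ has total weight at most $m^2e^{2h}$, and its threshold can be chosen so that the following hold.*

1. *Under any schedule, the probability of leaving the trigger while $\beta_t\le b_i-2L/h$ is at most $\varepsilon/300$.*
2. *Under $\beta^\sigma$, the walk reaches $z_{\sigma_{ij}}$ with probability at least $0.95$.*
3. *Under $\beta^\sigma$, the walk reaches a terminal with probability at least $1-1/M$.*

**Proof.** The trigger and meter have $O(k^4)$ cells, each of weight $O(he^{2h})$. The delay and terminals have weight $O(h^2k^3)$. This gives the weight bound.

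*Exit times.* In a trigger or meter cell, a vertex of energy $r$ has degree at most $33e^{br}$. At a constant $\beta\in[b,b+1/h]$, its Gibbs weight is therefore at most $33$. Ramp edges have resistance $e^{\beta r}/w_r\in[1/2,e]$. The other edges, including gates viewed as edges to absorbing states, have resistance one. A cell has $O(h)$ vertices, so Fact 3 gives, from any starting vertex,

$$\mathbb E[\text{time to leave the cell}]\le C_0h^2.\tag{13}$$

*The trigger.* Regard its exit as an absorbing state at height $-1$. Downward probabilities do not depend on $\beta$, upward probabilities decrease with $\beta$, and all are at most $1/2$.

Drive two copies with the same uniform random numbers, using small numbers for upward moves and large numbers for downward moves. Adjacent copies cannot cross. A copy that starts at least as high and is always at least as hot therefore remains at least as high.

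For part 1, it thus suffices to take $\beta=b-2L/h$ constant, the claim being empty if this number is negative. The top vertex then has Gibbs weight at least $M^2$, and the bottom vertex has Gibbs weight at most $33$. By reversibility, the probability of being at the bottom at any given time is at most $33/M^2$. Part 1 follows from $33m/M^2\le\varepsilon/300$.

*The coin.* By Fact 3, at a constant $\beta\in[b,b+1/h]$ a toss gives heads with probability

$$\chi(\beta)=\frac{h+1}{h+2+2\sum_{r=1}^he^{\beta r}/w_r}.$$

The denominator is at most $9h$, and its derivative is at least $\sum_rr\ge h^2/2$. Hence $\chi'(\beta)\le-h/162$. The two possible values of block $(i,j)$ give heads probabilities that differ by at least $1/(162k)$, with the larger one for $\sigma_{ij}=0$. Choose their midpoint as the threshold.

*Part 2.* Measure time from the start of phase $i$. Each of the following fails with probability at most $0.01$.

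1. The walk is still in the trigger when the phase starts, by part 1.
2. It leaves the trigger within the next $T/4$ steps. This follows from comparison with the constant schedule $b$, from (13), and from Markov's inequality.
3. The duration of the delay is within $T/4$ of $(j-3/4)T$. It is a sum of $J$ independent geometric variables, with this mean and with variance at most $k^2T^2/J$, so Chebyshev's inequality applies.
4. A meter run at the constant value of block $j$ finishes within $T/4=100JC_0h^2$ steps, by (13) and Markov's inequality.
5. That meter selects $z_{\sigma_{ij}}$. Its tosses are independent, so Chebyshev's inequality bounds the error by $162^2k^2/J$.

Under the first three events, the meter starts between times $(j-1)T$ and $(j-1/4)T$. Its first $T/4$ steps then lie in block $j$, and can be coupled exactly with the constant-temperature meter of the last two events. This proves part 2.

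*Part 3.* Once $\beta=\infty$, a ramp vertex of positive energy moves down with probability at least $1/66$ and never moves up. The walk therefore leaves a trigger or meter cell in expected time $O(h^2)$. The remaining delay has mean at most $kT$.

From any vertex, the expected time to reach a terminal is thus $O(kT)$. By repeated use of Markov's inequality, $O(kTL)$ steps suffice with probability at least $1-1/M$. The assumption on $m$ leaves this many steps after the last phase. ∎

### D.2 Removing the directions

**Lemma 7.** *In the setting of Lemma 6, suppose $h\ge4L$. Each staged graph can be replaced by an undirected graph on the same vertices in either of two ways:*

1. *with energies in $\{0,\dots,h\}$ and total degree at most $e^{2h+Ck^2L}$;*
2. *with integer energies in $[0,h+Ck^2L]$ and total degree at most $m^2e^{2h}$.*

*In both cases, under every schedule, the laws of the original and new trajectories are within $\varepsilon/50$ in total variation.*

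**Proof.** Let $\mathrm{in}(x)$ be the number of gates entering $x$.

For the first construction, put $B=\lceil M\rceil$. Multiply all outgoing weights of vertices at stage $q$ by $B^q$, and then make the gates undirected. A vertex $x$ at stage $q$ now has degree $B^qd(x)+B^{q-1}\mathrm{in}(x)$.

Since $\mathrm{in}(x)\le d(x)$, a backward gate is proposed with probability at most $1/B$. The other edges keep their relative weights. The trajectories can therefore be coupled with failure probability at most $m/M\le\varepsilon/100$. The total degree is at most $2B^{2J+1}m^2e^{2h}$, as required.

For the second construction, add $\lceil2L\rceil(2J+1-q)$ to every energy at stage $q$. Make the gates undirected, and subtract $\mathrm{in}(x)$ from the loop at each $x$. Degrees are unchanged, and a rejected backward proposal has the same effect as the loop it replaces.

When $\beta_t\ge1/2$, a backward proposal is accepted with probability at most $1/M$. The times with $\beta_t<1/2$ form an initial interval. Since $1/2\le b_i-2L/h$, Lemma 6(1) keeps the walk in the trigger throughout this interval, except with probability $\varepsilon/300$. There are no backward proposals in the trigger. The total coupling error is at most $\varepsilon/100+\varepsilon/300$. ∎

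### D.3 From bits to samples

The next argument is Assouad's method [14]. It does not use symmetry of the graphs.

**Lemma 8.** *Let $\varepsilon\le1/100$. Suppose there are $K$ pairs of instances, with scores $F_u^0,F_u^1$ for $u=1,\dots,K$, and schedules $\beta^\sigma$ for $\sigma\in\{0,1\}^K$, such that for every $u$:*

- *$F_u^0+F_u^1\le1+\varepsilon$ at every schedule;*
- *$F_u^0+F_u^1\ge1-\varepsilon$ and $F_u^{\sigma_u}-F_u^{1-\sigma_u}\ge0.8$ at $\beta^\sigma$.*

*Then the sample complexity is at least $cK/\varepsilon^2$.*

**Proof.** Put $\gamma=20\varepsilon\le1/5$. The distribution $\mathcal D_\sigma$ picks $u$ uniformly. It then picks member $\sigma_u$ of the pair with probability $1/2+\gamma$, and the other member otherwise. The expected score of a schedule is

$$\frac1{2K}\sum_u(F_u^0+F_u^1)+\gamma A_\sigma,\qquad\text{where}\quad A_\sigma=\frac1K\sum_u\big(F_u^{\sigma_u}-F_u^{1-\sigma_u}\big)\in[-1,1].$$

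Comparison with $\beta^\sigma$ shows that every $\varepsilon$-optimal schedule has $A_\sigma\ge0.8-2\varepsilon/\gamma=0.7$. A learner that succeeds with probability at least $2/3$ must therefore have

$$\mathbb EA_\sigma\ge\tfrac23\cdot0.7-\tfrac13>\tfrac18.$$

Now draw $\sigma$ uniformly. Two distributions $\mathcal D_\sigma$ whose indices differ in one bit have relative entropy at most

$$\frac{2\gamma}{K}\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{16\gamma^2}K.$$

By Pinsker's inequality, their $n$-fold products are within $\sqrt{8n\gamma^2/K}$ in total variation.

Condition on all bits except $\sigma_u$. The expectation of $F_u^{\sigma_u}-F_u^{1-\sigma_u}$ at the learner's output is half the difference between the expectations of $F_u^0-F_u^1\in[-1,1]$ under these two products. It is thus at most their total variation distance. Averaging over $u$ gives $1/8<\sqrt{8n\gamma^2/K}$, so $n>K/(512\gamma^2)$. ∎

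**Proof of Theorem 3.** Take

$$h=\left\lfloor\frac{\min\{H,N\}}{10}\right\rfloor,\qquad k=\left\lfloor c_1\sqrt{\frac{H+N}{L}}\right\rfloor,$$

where $c_1$ is a small universal constant. If the constant in the hypothesis $\min\{H,N\}\ge CL$ is large enough, then $h\ge4L$ and $k\ge1$.

We have $p+L\le2h$. The length required by Lemma 6 is therefore at most $Ch^3k^3$, which is at most $\Lambda^3\le m$ for small $c_1$.

If $N\ge H$, use the first construction of Lemma 7. Its energies are at most $H$, and the binary logarithm of its total degree is at most $3h+Ck^2L\le N$. If $H>N$, use the second construction. Its energies are at most $h+Ck^2L\le H$, and the binary logarithm of its total degree is at most $3h+3L\le N$.

For each $(i,j)$, we obtain a pair of $(H,N)$-instances by taking $G=\{z_0\}$ or $G=\{z_1\}$. In the staged graph, a walk reaches at most one terminal under any schedule. Lemma 7 changes each score by at most $\varepsilon/50$. Together with parts 2 and 3 of Lemma 6, this verifies the hypotheses of Lemma 8 with

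$$K=pk\ge\frac{hk}{2L+1}\ge\frac{c\,\Lambda}{L^{3/2}}.\qquad∎$$

**Proof of Corollary 1.** Here $\Lambda=\sqrt{1+N}=O(\sqrt L)$, so Theorem 2 gives the upper bound.

For the lower bound, use the directed staged graphs themselves, with $h=1$ and $k=\lfloor c(m/L)^{1/3}\rfloor\ge1$. Then $p=1$ and Lemma 6 applies. The graphs have energies in $\{0,1\}$ and total weight at most $e^2m^2\le2^N$. Lemma 8 with $K=k$ completes the proof. ∎

## E Proofs for Section 5: Sample complexity of arbitrarily long runs

**Proof of Corollary 2.** Under the schedule $\beta\equiv0$, Algorithm 1 is the lazy random walk on the graph. Suppose it starts in a connected component that meets $G$. Every edge has resistance at most one, and there are at most $2^N$ vertices. By Fact 3, the expected time to hit $G$ is at most

$$\sum_x2d(x)\,2^N\le2\cdot4^N.$$

From any other component, no schedule can reach $G$. If $m\ge2\cdot4^N/\varepsilon$, Markov's inequality therefore shows that $\beta\equiv0$ is $\varepsilon$-optimal for every distribution, and no samples are needed.

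For smaller $m$ we have $L\le C(N+\ln(H/\varepsilon))$, and Theorem 2 with $\delta=1/3$ gives the bound. ∎
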